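# Generalized Bradley-Terry Models and the Computational Cost of Team Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Bradley-Terry model, the skill of a team is the sum of its members' skills. The log-likelihood is not concave, and its global maximization was left open when the model was introduced. This paper determines how well the model can be fitted in polynomial time. Suppose that $n$ games among $k$ individuals follow the model, and that the largest skill is at most $R$ times the smallest. Up to logarithms, the global maximum predicts winning probabilities with mean squared error $k/n$, whatever the schedule and whatever $R$. We give a one-pass algorithm with error $Rk/n$ for every schedule. We then prove that the factor $R$ is essentially unavoidable in polynomial time, assuming that sparse noisy linear equations are hard. The lower bound uses teams of constant size, and nine members per team already force a factor of nearly $R^{1/3}$. No such loss occurs for individual comparisons. We also show that every stationary point is globally optimal when the winning proportions agree exactly with the model.

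**Keywords:** Bradley-Terry model, Team comparisons, Global optimality, Computational-statistical gap

## 1. Introduction

The model of Bradley and Terry (1952) explains paired comparisons by positive skills $p_1,\dots,p_k$. To handle team games and multi-class probability estimates, Huang et al. (2006) extended it to a game $I=(I^+,I^-)$ between two disjoint nonempty sets of individuals:

$$P(I^+\text{ beats }I^-)=\mu_I(\mathbf p)\equiv\frac{\sum_{j\in I^+}p_j}{q_I(\mathbf p)},\qquad q_I(\mathbf p)\equiv\sum_{j\in I^+\cup I^-}p_j. \tag{1}$$

If the two sides of $I_i$ win $r_i$ and $r_i'$ times, the negative log-likelihood is

$$l(\mathbf p)=-\sum_i\Big(r_i\log\mu_{I_i}(\mathbf p)+r_i'\log\big(1-\mu_{I_i}(\mathbf p)\big)\Big). \tag{2}$$

They gave an iteration whose limit points are stationary. They proved global optimality in two cases: when all teams have one member, and when all games involve everybody. Their paper ends by asking whether it holds in general.

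For individual comparisons, convexity has since led to a detailed statistical theory (Hajek et al., 2014; Shah et al., 2016); see Fang et al. (2026) for a review. Updating rules for team games are still being proposed (Coyette et al., 2026). However, we know of no error rate for a polynomial-time method under (1) with an arbitrary schedule.

A global optimum is wanted because it gives good estimates. We therefore ask whether *any* efficient method can match its accuracy. The answer depends on the ratio $R$ between the largest and smallest skills. Omitting logarithms, our bounds on the worst-case mean squared error from $n$ games are as follows.

| Method | Team size | Error |
|---|---|---|
| Global minimum of (2) | any | at most $k/n$ |
| Any stationary point of (2) on $[1,R]^k$ | any | at most $R^2k/n$ |
| Algorithm 1 | any | at most $Rk/n$ |
| Any polynomial-time method | nine | at least $R^{1/3-\epsilon}k/n$ |
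| Any polynomial-time method | a large constant | at least $R^{1-\epsilon}k/n$ |

The last two rows are for $n\ge Rk$, with $R$ a power of $k$ in the range given by Theorem 5. They rest on the hardness of sparse learning parity with noise (sparse LPN). The other rows are unconditional.

Section 2 gives the error of the global minimum and presents Algorithm 1. Stationary points are studied in Section 3. Section 4 contains the lower bound, which is our main result, and Section 5 concludes. Proofs are in the appendices.

## 2. Learning from Team Comparisons

An *instance* consists of skills $\mathbf p^*\in[1,R]^k$, where $R$ is a known integer, and an unknown distribution over games, called the *schedule*. We observe $n$ independent games $I_1,\dots,I_n$ from the schedule. Their outcomes follow (1), and $y_i\in\{0,1\}$ indicates that $I_i^+$ wins. Thus $r_i=y_i$ and $r_i'=1-y_i$ in (2).

A predictor $\hat\mu$ maps games to $[0,1]$ and need not have the form (1). Its error on a new game from the schedule is

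$$\mathrm{MSE}(\hat\mu)=E_I\big(\hat\mu_I-\mu_I(\mathbf p^*)\big)^2 .$$

We write $\mathrm{MSE}(\mathbf p)$ when $\hat\mu_I=\mu_I(\mathbf p)$.

### 2.1 Error of the Global Minimum

The following benchmark comes from the usual bracketing argument (Wong and Shen, 1995).

**Theorem 1** *There is an absolute constant $C$ such that, with probability at least $1-1/n$, all positive vectors $\mathbf p$ satisfy*

$$\mathrm{MSE}(\mathbf p)\le\frac{l(\mathbf p)-l(\mathbf p^*)+Ck\log(kn)}{n}.$$

The proof is in Appendix A. A global minimum has $l(\mathbf p)\le l(\mathbf p^*)$, so its error bound does not involve $R$. For individual comparisons, $l$ is convex in $\log\mathbf p$, and this rate is attained in polynomial time.

### 2.2 A One-pass Procedure

Although $\mu_I$ is nonlinear, the equation $\mu_I(\mathbf p)=\mu$ is linear in $\mathbf p$:

$$\big((1-\mu)\mathbf 1_{I^+}-\mu\mathbf 1_{I^-}\big)^T\mathbf p=q_I(\mathbf p)\big(\mu_I(\mathbf p)-\mu\big). \tag{3}$$

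Wu et al. (2004) use the pairwise form of this relation. We multiply the vector in (3) by the residual, in the spirit of Kakade et al. (2011), and use it in the online Newton step of Hazan et al. (2007). Let $|I|$ be the number of participants in $I$.

**Algorithm 1**

1. Set $\mathbf p^1=(1,\dots,1)^T$ and let $H_0$ be the identity matrix.
2. For $t=1,\dots,n$:

   (a) Predict $\mu_t=\mu_{I_t}(\mathbf p^t)$, observe $y_t$, and set
   $$\mathbf u_t=\frac{y_t-\mu_t}{|I_t|}\big((1-\mu_t)\mathbf 1_{I_t^+}-\mu_t\mathbf 1_{I_t^-}\big),\qquad H_t=H_{t-1}+\mathbf u_t\mathbf u_t^T.$$

   (b) Let $\mathbf p^{t+1}$ be the point of $[1,R]^k$ closest to $\mathbf p^t+RH_t^{-1}\mathbf u_t$ in the norm $\|\mathbf v\|_{H_t}=(\mathbf v^TH_t\mathbf v)^{1/2}$.
3. Return one of $\mathbf p^1,\dots,\mathbf p^n$ uniformly at random.

Step 2(b) is a convex quadratic program, so the running time is polynomial.

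**Theorem 2** *Even if each game is chosen with knowledge of $\mathbf p^*$ and all earlier outcomes,*

$$E\sum_{t=1}^n\big(\mu_t-\mu_{I_t}(\mathbf p^*)\big)^2\le Rk\big(1+\log(1+n/k)\big).$$

*In particular, on every instance the returned vector has expected MSE at most $Rk(1+\log(1+n/k))/n$.*

The proof is in Appendix B.

## 3. Stationary Points of the Likelihood

Let $\mathcal P$ be a convex set of positive vectors. A point $\mathbf p\in\mathcal P$ is *stationary* if $\nabla l(\mathbf p)^T(\mathbf p'-\mathbf p)\ge0$ for all $\mathbf p'\in\mathcal P$. Write $l=\sum_i l_i$, with one term per game, and allow any real $r_i,r_i'\ge0$. A stationary point is at least as good as each competitor once the games are suitably reweighted.

**Lemma 3** *If $\mathbf p$ is stationary and $\mathbf p'\in\mathcal P$, then*

$$\sum_i\frac{q_{I_i}(\mathbf p')}{q_{I_i}(\mathbf p)}\big(l_i(\mathbf p)-l_i(\mathbf p')\big)\le0 .$$

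**Theorem 4**

1. *If some $\mathbf p^*\in\mathcal P$ satisfies $r_i=(r_i+r_i')\mu_{I_i}(\mathbf p^*)$ for all $i$, then every stationary point is a global minimum of $l$.*
2. *For a sample as in Section 2, with probability at least $1-1/n$, every stationary point on $[1,R]^k$ has $\mathrm{MSE}=O(R^2k\log(knR)/n)$.*

Both results are proved in Appendix C. Under their Assumption 1, Huang et al. (2006, Lemma 2 and Theorem 3) show that the limit points of their iteration are positive and stationary. By part 1, those points are globally optimal for every output code, including the sparse codes, when the binary probabilities are exact. The difficulty found in the next section is therefore caused by sampling noise.

## 4. Optimality of Algorithm 1

We first state the hardness assumption. Given $d$, let $\mathbb F$ be the field whose size $N$ is the least prime above $\exp((\log d)^{2/3})$. Let $\sigma\in\mathbb F^d$ be a uniformly random secret. A *$w$-sparse equation* consists of $w$ distinct uniformly random indices $i_1,\dots,i_w$, independent uniform nonzero coefficients $\alpha_1,\dots,\alpha_w$, and a value $\beta\in\mathbb F$.

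- In the *planted* case, $\beta=\sum_j\alpha_j\sigma_{i_j}$ with probability $1/2$, and otherwise $\beta$ is uniform.
- In the *null* case, $\beta$ is always uniform.

**Assumption 1** *(with parameters $w,\kappa$) No randomized polynomial-time algorithm distinguishes the two cases from $d^\kappa$ independent equations with advantage $1/3$ for all large $d$.*

This is sparse LPN, which is conjectured to be hard for every $w\ge3$ and $\kappa<w/2$. The binary problem goes back to Feige (2002) and Alekhnovich (2003). Versions over larger fields are used by Applebaum et al. (2017) and Dao et al. (2023).

For odd $w\ge3$, define

$$g=\begin{cases}3&\text{if }w=3,\\2w^2&\text{otherwise,}\end{cases}\qquad s=g^2. \tag{4}$$

All exponents below are fixed rational numbers.

**Theorem 5** *Suppose that Assumption 1 holds for an odd $w\ge3$ and some $\kappa>1$. Fix $0<a<\kappa$ and $b,\gamma>0$, and let $R=\lfloor k^a\rfloor$ and $n=\lfloor k^b\rfloor$. No polynomial-time method achieves, for all large $k$ and all instances with at most $s$ members per team,*

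$$\mathrm{MSE}\le k^{-\gamma}\min\Big\{1,\ \frac{R^{1-1/\kappa}\,k}{n}\Big\} \tag{5}$$

*with probability at least $1/2$.*

The method may be randomized and may output any predictor that can be evaluated in polynomial time. The proof is in Appendix G, after three lemmas stated in Sections 4.1 and 4.2.

**Corollary 6**

1. *Suppose that Assumption 1 holds for arbitrarily large $\kappa$, each with some odd $w$. Then for all $a,b,\gamma>0$ there is a constant team size for which Theorem 5 holds with (5) replaced by $\mathrm{MSE}\le k^{-\gamma}\min\{1,Rk/n\}$.*
2. *Suppose that Assumption 1 holds for $w=3$ and all $\kappa<3/2$. Let $R=k$, $n=\lfloor k^{4/3}\rfloor$ and $\gamma>0$. No polynomial-time method finds, with probability $2/3$ on every instance with at most nine members per team, a positive $\mathbf p$ such that $l(\mathbf p)\le l(\mathbf p^*)+n^{1-\gamma}$.*

For part 1, take $\kappa>\max\{1,a,2a/\gamma\}$ and apply Theorem 5 with $\gamma/2$. For part 2, Theorem 1 would give $\mathrm{MSE}\le k^{-\gamma'}$ for some $\gamma'>0$. This contradicts Theorem 5 with $\gamma'/2$ and $\kappa$ close enough to $3/2$.

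By part 1, Algorithm 1 has the best possible exponents of $R$, $k$ and $n$. By part 2, no efficient procedure can approach the global optimum in general, even when the data come from the model.

### 4.1 A Hard League

Give each team $s$ positions. Suppose that the two individuals in position $t$ have skills $1+z_t^2\pm\theta z_t$, where $z_t$ is an integer and $0<\theta\le1$. The *bias* $2\mu-1$ of the game is then $\theta f(\mathbf z)$, where

$$f(\mathbf z)=\frac{\sum_t z_t}{\sum_t(1+z_t^2)},\qquad |f|\le1 .$$

We want a schedule under which no small set of positions reveals the favorite. This may seem impossible, because the favorite has the larger sum, and the expectation of a sum depends only on the marginals. However, that principle can fail for three variables without means (Simons, 1977). The next lemma is a finite version of this phenomenon for marginals of higher order.

For a finitely supported $\phi:\mathbb Z^s\to\mathbb R$, let $\phi_T$ be its marginal on the positions $T$, obtained by summing over the other positions. Define

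$$\|\phi\|_*=\max_{|T|<g}\|\phi_T\|_1 .$$

**Lemma 7** *Fix $g\ge2$ and $s=g^2$. For large $R$, one can compute in time polynomial in $R$ an integer $K=\exp(\Theta(\sqrt{\log R}))$, a set $A$ of integers containing $0$ and $1$, and functions $W,\psi$ on $A^s$ such that*

1. *$(|A|+1)^s\le K$, and $|z|\le\sqrt R/(2s)$ for all $z\in A$;*
2. *$1\le W\le K$ and $|\psi-Wf|\le K/\sqrt R$ on $A^s$;*
3. *$\|\psi\|_1\le K$ and $\|\psi\|_*=0$.*

The proof is in Appendix D.

We now hide the values $z_t$ by means of the secret. Let $R=d^{\Theta(1)}$ and $\lambda=2^{-s}$. For large $d$ we have $N\ge2K^2/\lambda$. Number the elements of $A$ from $1$ to $|A|$, and define

$$\mathrm{code}_t(z)=(\text{the number of }z)\cdot(|A|+1)^{t-1}\in\mathbb F .$$

The sum $\sum_t\mathrm{code}_t(z_t)$ determines $\mathbf z\in A^s$. We can thus define $c:\mathbb F\to[0,1]$ by

$$c\Big(\sum_t\mathrm{code}_t(z_t)\Big)=\frac{W(\mathbf z)-1}{K},$$

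with $c=0$ elsewhere. Its average $\bar c$ over $\mathbb F$ is at most $K/N\le\lambda/(2K)$, so

$$\theta\equiv\frac\lambda K-(1-\lambda)\bar c\ \in\Big[\frac{\lambda}{2K},\frac\lambda K\Big]. \tag{6}$$

Fix disjoint classes $C_1,\dots,C_{s+2}\subset\{1,\dots,d\}$, each of size $\lfloor d/(s+2)\rfloor$. The *league* with secret $\sigma$ is defined as follows.

- **Individuals.** A label for position $t\le s$ is a pair $x_t=(i_t,\alpha_t)\in C_t\times(\mathbb F\setminus\{0\})$. Its hidden value is $h_t=\alpha_t\sigma_{i_t}$. Each label has two individuals, $x_t^+$ and $x_t^-$.
- **Skills.** If $h_t=\mathrm{code}_t(z)$ for some $z\in A$, then $x_t^\pm$ has skill $1+z^2\pm\theta z$. Otherwise both have skill $R$.
- **Schedule.** The game $\mathbf x=(x_1,\dots,x_s)$ sets $\{x_1^+,\dots,x_s^+\}$ against $\{x_1^-,\dots,x_s^-\}$. Its probability is proportional to $1+Kc(\sum_th_t)$.

All skills lie in $[1,R]$, and the league has at most $2dN-2$ individuals.

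### 4.2 Generating Games without the Secret

An *oracle* takes a set $T\subset\{1,\dots,s\}$ with $|T|\ge g$. It returns independent uniform labels $x_t$ for $t\in T$, and a value $\beta$. In the planted case, $\beta=\sum_{t\in T}h_t$ with probability $\lambda$, and otherwise $\beta$ is uniform. In the null case, $\beta$ is uniform. Each call uses fresh randomness.

**Lemma 8** *With $g$ as in (4), a polynomial-time procedure can answer $m$ oracle calls from $O(m+d\log d)$ equations of sparsity $w$. In both cases its total variation error is $o(1)$.*

The proof is in Appendix E. Let $e(u)=\exp(2\pi\sqrt{-1}\,u/N)$, and for $\xi\in\mathbb F^s$ let

$$\hat\psi(\xi)=\sum_{\mathbf z\in A^s}\psi(\mathbf z)\,e\Big(-\sum_t\xi_t\,\mathrm{code}_t(z_t)\Big).$$

By Lemma 7, $|\hat\psi|\le K$, and $\hat\psi(\xi)=0$ whenever $\xi$ has fewer than $g$ nonzero entries.

**Algorithm 2**

Until a game is returned, perform one of the following two steps, chosen by a fair coin.

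1. Call the oracle with $T=\{1,\dots,s\}$ to get $\mathbf x$ and $\beta$. With probability $c(\beta)$, return $\mathbf x$ with a fair coin as its outcome.
2. With probability $1-\theta$, do nothing. Otherwise draw $\xi\in\mathbb F^s$ uniformly and let $T$ be its support.

   (a) If $|T|<g$, return a uniform $\mathbf x$ with a fair coin as its outcome.

   (b) If $|T|\ge g$, call the oracle with $T$, divide the coefficient of each returned label $x_t$ by $\xi_t$, and draw the other labels uniformly. Return $\mathbf x$, with $y=1$ with probability
   $$\frac12+\frac{\mathrm{Re}\big(\hat\psi(\xi)e(\beta)\big)}{2K}.$$

Step 2 creates a bias proportional to $\psi$. Step 1 adds just enough coin flips to dilute it to the bias prescribed by (1).

**Lemma 9** *In the planted case, Algorithm 2 returns a game with exactly the schedule of the league. For every game, the bias of its outcome is within $1/\sqrt R$ of the bias under (1). In the null case, the outcome is a fair coin independent of the game. In both cases the expected number of oracle calls is $O(K)$.*

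The proof is in Appendix F. By Lemma 9, nearly $R$ games of a league can be imitated without knowing the secret. A league needs only about $R^{1/\kappa}$ individuals, so $k$ individuals form about $k/R^{1/\kappa}$ leagues. The product of these two quantities is the numerator in (5).

### 4.3 Earlier Approaches

The closest result in form is that of Zhang et al. (2014). They show that polynomial-time sparse estimators in linear regression must lose a restricted eigenvalue factor that the best estimator avoids. They also replicate a hard block, as we do with leagues. Daniely et al. (2013) use random constraint problems to show that efficiently learning halfspaces over sparse vectors requires extra samples. Diakonikolas et al. (2022) apply rejection sampling to noisy linear equations to obtain hard halfspaces with Massart noise.

In the last two settings, the reduction has considerable freedom in choosing the noise. Here (1) fixes every winning probability, and Lemmas 7 and 9 are needed to meet this requirement. Proceeding one scale at a time in Lemma 7 was suggested by the growth argument of Beigel (1994). The step at each scale uses additive secret sharing.

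## 5. Discussion and Conclusions

Global optimality in the generalized Bradley-Terry model holds for every schedule when the winning proportions are exact. For sampled games it is out of reach in polynomial time under sparse LPN. The resulting loss in accuracy is the skill ratio $R$, up to factors smaller than any power of $k$, and Algorithm 1 attains this bound.

The lower bound is conditional and asymptotic, and it concerns a worst-case schedule that depends on the skills. It does not say that a particular tournament or output code is hard. Teams of one member have no computational gap and teams of nine do. Sizes two to eight, which include doubles in tennis, remain open, as does the exact exponent of $R$ for each fixed size.

## Appendix A. Proof of Theorem 1

Let $\eta=1/(3n^2)$. Sort the entries of a positive $\mathbf p$, and reduce to $k/\eta$ every ratio of consecutive entries that exceeds $k/\eta$. The reduced gaps divide the individuals into blocks, and ratios within a block are unchanged.

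In any game, the participants outside the highest block present hold at most a fraction $\eta$ of the total skill, both before and after this change. Hence $\mu_I$ changes by at most $2\eta$. Now scale the smallest entry to one and round the logarithms down to multiples of $\eta$. The result $\mathbf p'$ lies in a fixed set $\mathcal N$ with $\log|\mathcal N|=O(k\log(kn))$, and $|\mu_I(\mathbf p)-\mu_I(\mathbf p')|\le n^{-2}$ for all $I$.

Let $P_i(\mathbf p)$ be the probability that $\mathbf p$ assigns to the $i$th observed outcome. We use the standard inequality

$$\sqrt{\mu\mu^*}+\sqrt{(1-\mu)(1-\mu^*)}\le1-\tfrac12(\mu-\mu^*)^2. \tag{7}$$

It shows that $X(\mathbf p')=\prod_i\big((P_i(\mathbf p')+n^{-2})/P_i(\mathbf p^*)\big)^{1/2}$ satisfies

$$EX(\mathbf p')\le\big(1-\tfrac12\mathrm{MSE}(\mathbf p')+2/n\big)^n\le\exp\big(2-\tfrac n2\mathrm{MSE}(\mathbf p')\big).$$

With probability at least $1-1/n$, we have $X(\mathbf p')\le n|\mathcal N|\,EX(\mathbf p')$ for all $\mathbf p'\in\mathcal N$. Since $X(\mathbf p')\ge\exp(-(l(\mathbf p)-l(\mathbf p^*))/2)$,

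$$n\,\mathrm{MSE}(\mathbf p')\le l(\mathbf p)-l(\mathbf p^*)+2\log(n|\mathcal N|)+4 .$$

Finally, $\mathrm{MSE}(\mathbf p)\le\mathrm{MSE}(\mathbf p')+2n^{-2}$. ∎

## Appendix B. Proof of Theorem 2

Define $v_t=q_{I_t}(\mathbf p^*)/|I_t|\in[1,R]$ and $D_t=\mu_{I_t}(\mathbf p^*)-\mu_t$. By (3),

$$\mathbf u_t^T\mathbf p^t=0,\qquad Z_t\equiv\mathbf u_t^T\mathbf p^*=v_t(y_t-\mu_t)D_t .$$

Given the past and $I_t$, the mean of $Z_t$ is $v_tD_t^2$. Also $Z_t^2\le Rv_tD_t^2$. Therefore

$$E(2RZ_t-Z_t^2)\ge R\,E(v_tD_t^2)\ge R\,ED_t^2. \tag{8}$$

The projection does not increase the distance to $\mathbf p^*$, so

$$\|\mathbf p^{t+1}-\mathbf p^*\|_{H_t}^2\le\|\mathbf p^t-\mathbf p^*\|_{H_{t-1}}^2+Z_t^2-2RZ_t+R^2\mathbf u_t^TH_t^{-1}\mathbf u_t .$$

Moreover,

$$\mathbf u_t^TH_t^{-1}\mathbf u_t=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}},$$

and $\det H_n\le(1+n/k)^k$ because $\|\mathbf u_t\|_2\le1$. Summing over $t$ gives

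$$\sum_t(2RZ_t-Z_t^2)\le k(R-1)^2+R^2k\log(1+n/k).$$

Together with (8), this proves the theorem. Rounding the iterates to $O(\log(knR))$ bits adds at most $1$ to the right-hand side, which is absorbed by $k(R-1)^2+1\le kR^2$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

Scale invariance gives $\nabla l(\mathbf p)^T\mathbf p=0$, so stationarity gives $\nabla l(\mathbf p)^T\mathbf p'\ge0$. Write $\mu_i=\mu_{I_i}(\mathbf p)$ and $\mu_i'=\mu_{I_i}(\mathbf p')$. Differentiating (2), this inequality reads

$$\sum_i\frac{q_{I_i}(\mathbf p')}{q_{I_i}(\mathbf p)}\left(r_i\Big(\frac{\mu_i'}{\mu_i}-1\Big)+r_i'\Big(\frac{1-\mu_i'}{1-\mu_i}-1\Big)\right)\le0 .$$

Lemma 3 follows from $\log x\le x-1$.

In part 1 of Theorem 4, $\mathbf p^*$ minimizes every $l_i$. With $\mathbf p'=\mathbf p^*$, all terms in Lemma 3 are nonnegative, so all are zero.

For part 2, define

$$\omega_I(\mathbf p)=\frac{q_I(\mathbf p^*)}{2Rq_I(\mathbf p)}\in\Big[\frac1{2R^2},\frac12\Big],\qquad Y(\mathbf p)=\sum_i\omega_{I_i}(\mathbf p)\log\frac{P_i(\mathbf p)}{P_i(\mathbf p^*)} .$$

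By Lemma 3, $Y\ge0$ at every stationary point. For fixed $\mathbf p$, the inequality $x^\omega\le2\omega\sqrt x+1-2\omega$ and (7) give

$$Ee^{Y(\mathbf p)}\le\exp\big(-n\,\mathrm{MSE}(\mathbf p)/(2R^2)\big).$$

On $[1,R]^k$ every $P_i$ is at least $1/(kR)$. Rounding $\log\mathbf p$ down to multiples of $1/(n\log(kR))$ therefore changes $Y$ by $O(1)$ and the MSE by $O(1/n)$. There are $\exp(O(k\log(knR)))$ rounded vectors. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$Y(\mathbf p)+\frac{n\,\mathrm{MSE}(\mathbf p)}{2R^2}\le O(k\log(knR))\quad\text{for all }\mathbf p\in[1,R]^k .$$

Part 2 follows. ∎

## Appendix D. Proof of Lemma 7

We regard functions on $\mathbb Z^s$ as signed measures. Implicit constants depend only on $g$.

**Compression.** Let $B$ be a finite set of integers containing $0$, and let $\phi$ be supported on $B^s$. We claim that some $\phi'$ supported on $B^s$ satisfies

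$$\|\phi-\phi'\|_*=0,\qquad\|\phi'\|_1\le3^s\|\phi\|_*. \tag{9}$$

Let $E_t$ be the operator on measures that sets coordinate $t$ to zero. These operators commute, and

$$\phi=\sum_{T}\ \prod_{t\in T}(1-E_t)\prod_{t\notin T}E_t\,\phi .$$

If $|T|\ge g$, any set of fewer than $g$ positions omits some $t\in T$. The marginal of that term on such a set is then zero. If $|T|<g$, the term has norm at most $2^{|T|}\|\phi_T\|_1$. Taking $\phi'$ to be the sum of the latter terms proves (9).

**Scales.** Let $L=\lceil\exp\sqrt{\log R}\,\rceil$ and $\Lambda=2sgL$. Let $J$ be the largest integer with $\Lambda^{J+1}\le\sqrt R$, so $J=O(\sqrt{\log R})$. Define

$$A_\ell=\{j\Lambda^i:\ j\in\mathbb Z,\ |j|\le gL,\ 0\le i\le\ell\},\qquad A=A_J .$$

Elements of $A_\ell$ have absolute value at most $\Lambda^{\ell+1}/(2s)$, and $|A|=\exp(O(\sqrt{\log R}))$.

Let $f_0$ be the restriction of $f$ to $A_0^s$. For $\ell\ge1$, let $f_\ell$ be its restriction to $A_\ell^s\setminus A_{\ell-1}^s$. Each point of that set has a coordinate of absolute value at least $\Lambda^\ell$. Hence, for all $\ell\ge0$,

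$$\|f_\ell\|_1\le s|A|^s\Lambda^{-\ell}. \tag{10}$$

**One step.** Let $\ell\ge1$ and let $\phi$ be supported on $A_{\ell-1}^s$. We construct $\chi$ on $A_\ell^s$ such that

$$\|\chi\|_1\le2^g\|\phi\|_1,\qquad\|\phi+\chi\|_*\le\frac{2^{g+1}}{L}\|\phi\|_1, \tag{11}$$

and such that, wherever $\chi\ne0$,

$$\chi f>0\quad\text{and}\quad|f|\ge\Lambda^{-\ell-2}. \tag{12}$$

Divide the positions into $g$ groups of size $g$. Let $U_1,\dots,U_{g-1}$ be independent and uniform on $\{1,\dots,L\}$. For $\varepsilon\in\{-1,0,1\}$, let $\nu^\varepsilon$ be the law of

$$\Lambda^\ell\Big(U_1,\dots,U_{g-1},\ \varepsilon-\sum_iU_i\Big)\in A_\ell^g .$$

The coordinates sum to $\varepsilon\Lambda^\ell$. If the last coordinate is omitted, $\nu^\varepsilon$ and $\nu^0$ have the same marginal. If coordinate $i<g$ is omitted, passing from $\nu^0$ to $\nu^\varepsilon$ amounts to shifting $U_i$ by $-\varepsilon$. Thus all their proper marginals are within $2/L$ in $\|\cdot\|_1$.

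Let $M_i$ be the operator that overwrites group $i$ with an independent draw from $\nu^0$. For a set $G$ of groups, let $M_G=\prod_{i\in G}M_i$. Writing $\delta_{\mathbf z}$ for the unit mass at $\mathbf z$,

$$\prod_{i=1}^g(1-M_i)\phi=\phi+\sum_{G\ne\emptyset}\sum_{\mathbf z}(-1)^{|G|}\phi(\mathbf z)\,M_G\delta_{\mathbf z}. \tag{13}$$

Any set of fewer than $g$ positions misses an entire group, so (13) has $\|\cdot\|_*=0$.

Define $\chi$ as the double sum in (13) with one change. In the term $(G,\mathbf z)$, the first group of $G$ is drawn from $\nu^\varepsilon$, where $\varepsilon$ is the sign of $(-1)^{|G|}\phi(\mathbf z)$. Any set of fewer than $g$ positions omits a coordinate of that group. The change in this term therefore has $\|\cdot\|_*\le2|\phi(\mathbf z)|/L$, and (11) follows.

On the support of this term, the overwritten coordinates sum to $\varepsilon\Lambda^\ell$. The others sum to at most $\Lambda^\ell/2$ in absolute value. So the numerator of $f$ has sign $\varepsilon$ and absolute value at least $\Lambda^\ell/2$. Its denominator is at most $s+\Lambda^{2\ell+2}/(4s)\le\Lambda^{2\ell+2}/2$. This proves (12).

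**Iteration.** Set $\psi_0=f_0$. For $\ell=1,\dots,J$, compress $\psi_{\ell-1}$ by (9), apply the step above to the result to obtain $\chi_\ell$, and set

$$\psi_\ell=\psi_{\ell-1}+\chi_\ell+f_\ell .$$

Let $m_\ell=\Lambda^\ell\|\psi_\ell\|_*$ and $C=2^{g+1}3^s$. By (9)–(11) and $\Lambda/L=2sg$,

$$m_0\le s|A|^s,\qquad m_\ell\le2sgC\,m_{\ell-1}+s|A|^s .$$

Since $J=O(\sqrt{\log R})$, all $m_\ell$ are at most $\exp(O(\sqrt{\log R}))$.

Define $W=1+\sum_\ell\chi_\ell/f$, with $W=1$ where $f=0$. Then $\psi_J=Wf$. By (11) and (12),

$$1\le W\le1+C\Lambda^3\sum_{\ell<J}m_\ell=\exp(O(\sqrt{\log R})).$$

Finally, let $\psi=\psi_J-\psi_J'$, with $\psi_J'$ given by (9). Then $\|\psi\|_*=0$. Since $\Lambda^{J+2}>\sqrt R$,

$$\|\psi-Wf\|_1\le3^sm_J\Lambda^{-J}\le\frac{3^sm_J\Lambda^2}{\sqrt R}.$$

All claims hold with $K=\lceil\exp(C'\sqrt{\log R})\rceil$ for a large constant $C'$. The construction uses $J$ rounds of rational arithmetic on tables of size $R^{o(1)}$. ∎

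## Appendix E. Proof of Lemma 8

Keep the equations whose $w$ indices lie in $w$ different classes. Choose one index of each at random as its *key*. Put the equation in a queue determined by its key and its set of classes. There are $O(d)$ queues, and an input equation enters each with probability $\Omega(1/d)$. Within a queue, the other indices are independent and uniform in their classes, and the coefficients are independent uniform nonzero elements. Suppose for now that no queue runs out.

We call $C_1,\dots,C_s$ position classes and use $C_{s+1},C_{s+2}$ alternately for links. A *chain* is a sequence of $j$ equations in which consecutive equations share one link index, and all other indices lie in distinct prescribed position classes. Draw its first equation using a uniform key from one of its position classes. Draw each later equation using the new link index of its predecessor as key, and scale it so that this link cancels.

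The sum of the chain involves $j(w-2)+2$ position classes. Its indices and nonzero coefficients are independent and uniform, since scaling preserves the law of the coefficients other than that of the key.

If $w=3$, one chain covers any $T$ with $|T|\ge3$. For other odd $w$, the numbers $w$ and $2w-2$ are coprime. Every integer that is at least $2w^2$ is then a nonnegative integer combination of them. We partition $T$ accordingly and add chains of lengths one and two.

A call uses $j\le s$ equations in total. In the planted case, none of their values was replaced by a uniform one with probability $2^{-j}$. Otherwise the combined value is uniform and independent of the labels. Replacing it by a fresh uniform value with probability $1-2^{j-s}$ gives exactly the required law. In the null case, the value is always uniform.

Every requested key is uniform in its class given the history before it is drawn. The demand on any queue is thus dominated by a binomial variable with $sm$ trials and success probability $O(1/d)$. By Chernoff and union bounds, all demands are $O(m/d+\log d)$ with probability $1-o(1)$. By the same bounds, a large enough constant times $m+d\log d$ equations supplies every queue with probability $1-o(1)$. ∎

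## Appendix F. Proof of Lemma 9

Consider the planted case, and let $u$ be the probability of a game under uniform labels. Call $\mathbf x$ *regular* if there is $\mathbf z\in A^s$ with $h_t=\mathrm{code}_t(z_t)$ for all $t$.

In Step 2, the returned game is uniform and independent of $\xi$. By (6), one round returns $\mathbf x$ with probability

$$\frac u2\Big(\lambda c\big(\textstyle\sum_th_t\big)+(1-\lambda)\bar c+\theta\Big)=\dfrac{u\lambda}{2K}\Big(1+Kc\big(\textstyle\sum_th_t\big)\Big). \tag{14}$$

This is proportional to the schedule of the league. For a regular game it equals $u\lambda W(\mathbf z)/(2K)$.

In Step 2(b), $E[e(\beta)\mid\mathbf x,\xi]=\lambda e(\sum_t\xi_th_t)$. In Step 2(a), $\hat\psi(\xi)=0$. The bias of $\mathbf x$, given that Step 2 returns it, is therefore

$$\frac\lambda K\,N^{-s}\,\mathrm{Re}\sum_\xi\hat\psi(\xi)\,e\Big(\sum_t\xi_th_t\Big).$$

By Fourier inversion, this is $\lambda\psi(\mathbf z)/K$ for a regular game and zero otherwise. Step 1 contributes no bias. Multiplying by $u\theta/2$ and dividing by (14), the overall bias is $\theta\psi(\mathbf z)/W(\mathbf z)$ for a regular game and zero otherwise.

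Under (1), a regular game has bias $\theta f(\mathbf z)$. By Lemma 7 and (6), the difference is at most $\theta K/\sqrt R\le1/\sqrt R$. In any other game, both teams contain an individual of skill $R$, and their total skills differ by at most $\theta\sqrt R$. Its bias under (1) is thus at most $1/\sqrt R$ in absolute value.

In the null case, $E[e(\beta)\mid\mathbf x,\xi]=0$, so every game has bias zero. In both cases, a round makes at most one call and returns a game with probability at least $\theta/2=\Omega(1/K)$. ∎

## Appendix G. Proof of Theorem 5

Suppose that a method achieves (5). We use it to distinguish the two cases of Assumption 1. Given a large $d$, let $k=\lfloor d^{\kappa/a}\rfloor$. Then $R\le d^\kappa$ and $d=(1+o(1))R^{1/\kappa}$, while $K$ and $N$ are $k^{o(1)}$.

**The instance.** Form $M=\lfloor k/(2dN)\rfloor$ disjoint leagues with independent uniform secrets. Since $a<\kappa$, we have $M=k^{1-o(1)}R^{-1/\kappa}\ge1$. At least two individuals are left over, and all of these get skill one. Let

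$$\rho=\min\Big\{1,\frac{MR}{K^2n}\Big\}\ge k^{-o(1)}\min\Big\{1,\frac{R^{1-1/\kappa}k}{n}\Big\}. \tag{15}$$

With probability $\rho$, a game is drawn from a uniformly chosen league. Otherwise it is a fixed game between two leftover individuals. For every choice of secrets, this is an instance with at most $s$ members per team.

Let $\Delta(\mathbf x)$ be the bias under (1). For a uniform secret, with probability $1-o(1)$ at least half of its coordinates in each position class are nonzero. In that event, a game of the league has $\mathbf z=(1,\dots,1)$ with probability at least $K^{-1}(2N)^{-s}$. Such a game has $\Delta=\theta/2$. Hence, within that league,

$$E\Delta^2\ge\epsilon_0\equiv\frac{\theta^2}{4K(2N)^s}=k^{-o(1)}. \tag{16}$$

**The distinguisher.** Choose one league uniformly at random as the *challenge league*. Generate its games and outcomes from the given equations, using Lemma 8 and Algorithm 2. Choose the other secrets ourselves, and generate all other games and outcomes from the model.

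Run the method on $n$ games and set $F=2\hat\mu-1$, fixing any randomness of the predictor. Draw $n_1=\lceil\epsilon_0^{-2}\log k\rceil$ further games with outcomes from Algorithm 2. Answer "planted" if the average of

$$2(2y-1)F(\mathbf x)-F(\mathbf x)^2 \tag{17}$$

over these games is at least $\epsilon_0/4$.

The expected number of challenge games is at most $R/K^2+n_1$. By Lemma 9 and Markov's inequality, $R/\sqrt K$ oracle calls suffice with probability $1-o(1)$. By Lemma 8, they require $O(R/\sqrt K+d\log d)\le d^\kappa$ equations. We abort if these limits are exceeded. The running time is polynomial in $d$, and computing all sampling probabilities to $k$ bits causes a total error of $o(1)$. We may therefore analyze the procedure with an exact oracle.

**The null case.** The outcomes of the further games are fair coins, so (17) has mean $-EF^2\le0$. By Hoeffding's inequality, the answer is "planted" with probability $o(1)$.

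**The planted case.** Consider an ideal experiment in which the $n$ training outcomes follow (1) exactly. There, the index of the challenge league is independent of the secrets and the predictor. With probability at least $1/2$, (5) holds. In that event, (15) shows that the average over leagues of $E(F-\Delta)^2$ is at most

$$\frac{4\,\mathrm{MSE}}{\rho}\le k^{-\gamma+o(1)}=o(\epsilon_0).$$

Apply Markov's inequality to the choice of league. With probability at least $1/2-o(1)$, the challenge league satisfies both (16) and

$$E(F-\Delta)^2\le\epsilon_0/4. \tag{18}$$

We now compare the actual and ideal experiments, given the secrets and the challenge league. By Lemma 9, they have the same schedule. In a challenge game, the actual bias $\tilde\Delta$ satisfies $|\tilde\Delta-\Delta|\le1/\sqrt R$. Since $|\Delta|\le1/2$, the KL divergence between the two outcomes is at most

$$\frac{(\tilde\Delta-\Delta)^2}{1-\Delta^2}\le\frac2R .$$

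The divergence between the two training samples is thus at most $n(\rho/M)(2/R)\le2/K^2=o(1)$. By Pinsker's inequality, (16) and (18) hold with probability at least $1/2-o(1)$ in the actual experiment too. When they hold, the mean of (17) is

$$E\Delta^2-E(F-\Delta)^2+2E\big[(\tilde\Delta-\Delta)F\big]\ge\frac{3\epsilon_0}4-\frac2{\sqrt R}\ge\frac{\epsilon_0}2 .$$

By Hoeffding's inequality, the answer is "planted" with probability at least $1/2-o(1)$.

The advantage exceeds $1/3$ for all large $d$, which contradicts Assumption 1. ∎
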